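# A SHORT PROOF OF THE OPTIMALITY OF A POLICY WITHOUT MEMORY FOR THE INFINITE-ARMED BERNOULLI BANDIT

Claude

*Autonomous unpublished manuscript*

Herschkorn, Peköz, and Ross proved that, when infinitely many Bernoulli arms have i.i.d. parameters, abandoning the *i*th arm at its first run of *i* failures maximizes the almost sure average reward, whatever the distribution of the parameters. We give a short, self-contained proof. A single application of Jensen's inequality replaces the classification of arms, the decomposition into cycles, and the estimates for cycles in the original argument. The same inequality also handles other run lengths and dependent parameters.

## 1. INTRODUCTION

A player faces infinitely many Bernoulli arms, whose unknown success probabilities are drawn independently from one distribution on [0,1]. The player pulls one arm at a time and wants the long-run proportion of successes to be as large as possible.

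The main theorem of Herschkorn, Peköz, and Ross [4, Theorem 1] says that one rule achieves this for every distribution: take the arms in order, and give up the $i$th for good once it has failed $i$ consecutive times. We give a simpler proof of this theorem in its full generality.

Mallows and Robbins [5] had earlier attained the best average reward for more general arms, with a policy that revisits them. Berry, Chen, Zame, Heath, and Shepp [1] studied expected failure rates for Bernoulli arms, and Peköz [6] considered policies without memory for nonnegative rewards.¹ The only earlier proof of the theorem known to us is the one in [4]. It sorts the arms into good, neutral, and bad, and it starts a cycle at each good arm. It then compares the numbers of bad and good pulls in a cycle by conditioning on the cycle's endpoints. The resulting bound grows exponentially with the number of arms in the cycle, so that number must be truncated at a suitably chosen level.

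Our proof uses no cycles or truncation, and it never counts the pulls of inferior arms. The idea is that an arm $i$ with failure probability $v_i$ is pulled about $v_i^{-i}$ times. If we raise failure probabilities to the power $n$ and sum over pulls, each of the first $n$ arms therefore contributes at most a polynomial in $n$, *whatever its parameter*. Jensen's inequality turns this into a bound on the average failure probability, and the polynomial disappears when we take $n$th roots. We share with [4] the Borel–Cantelli lemma and two elementary estimates on the waiting time for a run. Such estimates are classical in the study of longest runs (see, e.g., Erdős and Rényi [3]).

Section 2 contains the whole proof. Section 3 notes two by-products.

In what follows, $v_i$ is the failure probability of arm $i$, $v$ is a generic copy, and $c$ is the essential supremum of $1-v$. Given the parameters, all trials are independent. We regard each arm as carrying an infinite sequence of trials, which the player reads in order. Statements about sample paths hold almost surely.

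## 2. THE NONSTATIONARY POLICY

**THEOREM 1** (Herschkorn, Peköz, and Ross): *Suppose we move from arm $i$ to arm $i+1$ as soon as arm $i$ has failed $i$ consecutive times. For every distribution of $v$, the proportion of successes converges almost surely to $c$. Under any policy, the upper limit of this proportion is almost surely at most $c$.*

PROOF OF THEOREM 1: Under any policy, let $V_s$ be the failure probability of the arm used on pull $s$, and put
$$A_t=\frac1t\sum_{s=1}^t V_s .$$
The variables $1\{\text{pull } s \text{ fails}\}-V_s$ are bounded and have mean zero given the parameters and the past. They are thus uncorrelated, so their averages tend to $0$ by the strong law.² That is, the proportion of failures is $A_t+o(1)$. Because $A_t\ge 1-c$, no policy does better than $c$. It remains to show that $\limsup A_t\le 1-c$ for the stated policy.

Let $L_i$ be the number of trials that arm $i$ needs to produce $i$ consecutive failures; it is finite when $v_i>0$. If $P\{v=0\}>0$, we eventually reach an arm that never fails and stay there, so $A_t\to0$. Assume, then, that every $v_i$ is positive.

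**LEMMA:** *There is a finite random variable $K>0$ such that*
$$\frac1{Ki^2}\le v_i^{\,i}L_i\le Ki^3\qquad\text{for all } i .$$

PROOF OF THE LEMMA: Condition on $v_i$ and write $p=v_i^{\,i}$. A run of $i$ failures ends at any specified trial with probability at most $p$, so $P\{L_i\le x\}\le xp$. Next, cut the trials into disjoint blocks of length $i$. The index of the first block consisting only of failures has mean $1/p$, so $EL_i\le i/p$. These two facts and Markov's inequality give
$$P\{pL_i\le i^{-2}\}\le i^{-2},\qquad P\{pL_i\ge i^3\}\le i^{-2}.$$
The bounds do not depend on $v_i$, so they hold unconditionally. By the first Borel–Cantelli lemma, only finitely many of these events occur, and we choose $K\geq 1$ large enough to cover the exceptions. ■

To finish the proof of the theorem, suppose that pull $t$ is made on arm $n=n(t)$. Every $L_i$ is finite, so $n\to\infty$ as $t\to\infty$. Each arm $j<n$ has been completed, whence $t\ge L_j\ge 1/(Kn^2v_j^{\,j})$. Using Jensen's inequality, and then $v_i^{\,n}\le v_i^{\,i}$ for $i\le n$, we obtain
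$$A_t^{\,n}\;\le\;\frac1t\sum_{s=1}^t V_s^{\,n}\;\le\;\frac1t\sum_{i=1}^n v_i^{\,i}L_i\;\le\;\frac{Kn^4}{t}\;\le\;K^2n^6\,v_j^{\,j}\qquad\text{for every } j<n. \tag{1}$$

Fix $0<\varepsilon<1$. By the definition of $c$, the probability $q=P\{v\le 1-c+\varepsilon\}$ is positive. By the strong law, the number of indices $j$ with $(1-\varepsilon)n\le j<n$ and $v_j\le 1-c+\varepsilon$ is $q\varepsilon n+o(n)$, so there is such a $j$ for all large $n$. Using it in (1) and taking $n$th roots gives
$$A_t\le (K^2n^6)^{1/n}\,v_j^{\,1-\varepsilon}\le (K^2n^6)^{1/n}(1-c+\varepsilon)^{1-\varepsilon}.$$
Let $t\to\infty$, and then let $\varepsilon\downarrow0$ along a sequence, to get $\limsup A_t\le 1-c$. ■

## 3. POLICIES WITH OTHER RUN LENGTHS

The lemma and inequality (1) hold for every fixed sequence of positive failure probabilities. Independence of the parameters served only to supply a recent arm that is nearly optimal. This gives an extension with little further work.

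**PROPOSITION:** *Theorem 1 remains true if the sequence $(v_i)$ is merely stationary and ergodic, and arm $i$ is abandoned after $k_i=\lceil i^\alpha\rceil$ consecutive failures, for any fixed $\alpha>0$.*

PROOF: Birkhoff's ergodic theorem supplies an arm that never fails if $P\{v=0\}>0$. Otherwise, it supplies the index $j$ used above. The proof of the lemma now gives $1/(Ki^2)\le v_i^{k_i}L_i\le Ki^2k_i$. Because $k_i$ is nondecreasing, (1) becomes
$$A_t^{k_n}\le K^2n^5k_n\,v_j^{k_j}.$$
We have $(K^2n^5k_n)^{1/k_n}\to1$ and $k_j/k_n\ge(1-\varepsilon)^\alpha-o(1)$. Hence $\limsup A_t\le(1-c+\varepsilon)^{(1-\varepsilon)^\alpha}$, and we let $\varepsilon\downarrow0$. ■

Finally, suppose every arm is abandoned after the same number $k$ of consecutive failures. Assume that the $v_i$ are i.i.d. and positive, and let $w_k$ be the long-run average reward. The first two steps of (1) and the strong law give
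$$(1-w_k)^k\le\lim_{n\to\infty}\frac{\sum_{i\le n}v_i^kL_i}{\sum_{i<n}L_i}=\frac{E[v_1^kL_1]}{EL_1}\le\frac{k}{E[v^{-k}]}.$$
Here we have used the classical formula $E[L_1\mid v_1]=\sum_{m=1}^k v_1^{-m}$, and a fraction with infinite denominator is $0$. As $k\to\infty$, $(E[v^{-k}])^{-1/k}$ tends to the essential infimum of $v$, which is $1-c$. Thus $w_k\to c$. This recovers the convergence assertion of [4, Theorem 2], with an explicit bound.

### Notes

¹ We were unable to consult the text of [6], so our comparison of proofs is with [4].

² The version needed is due to Rajchman (see Chung [2, Theorem 5.1.2]): if $S_t$ is the $t$th partial sum of uncorrelated, mean-zero variables bounded by $1$ in absolute value, then $S_t/t\to0$ almost surely. Indeed, $E\sum_m (S_{m^2}/m^2)^2\le\sum_m m^{-2}<\infty$, so $S_{m^2}/m^2\to0$. Moreover, $|S_t-S_{m^2}|\le 2m$ for $m^2\le t<(m+1)^2$.
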